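\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ot}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bze}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbC}{\mathbb{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Barren plateaus without gorges for unstructured variational ans\"{a}tze on large qudits}
\author{Claude}
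\date{Autonomous unpublished manuscript}


\begin{abstract}
A barren plateau is a property of typical parameters, and it is usually pictured as hiding a narrow gorge of good ones. We prove that the gorge can be absent. Consider a hardware-efficient ansatz with fixed, independent Haar-random two-qudit entanglers and an arbitrary trainable gate on every wire. Suppose that no pair of qudits is entangled twice in immediate succession, and that the qudit dimension $q$ exceeds a fixed polynomial, of large degree, in the depth and in the locality $k$ of the Hamiltonian. Then, for any number of qudits and on average over the entanglers, the maximum of a squared Hamiltonian term over all parameters is at most $q^{2k}$ times a fixed power of its variance. On regularly connected architectures the entire landscape therefore flattens exponentially in the depth, until it is exponentially flat in the number of qudits. The bound tolerates $q^{2-\eps}$ trainable two-qudit rotations per entangler, whereas $2q^2$ can restore the gorge. It fails for qubits and qutrits, for some exact 2-designs, and at unbounded depth. With depolarizing noise of rate $q^{-c}$, for a small constant $c$, the exponential flattening holds with no restriction on the depth and at a rate independent of the noise.
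\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm \cite{review} searches a family of circuits $U(\theta)$ for a small value of $f(\theta)=\bra{0^n}U(\theta)^\dg HU(\theta)\ket{0^n}$. In a \emph{hardware-efficient ansatz} (HEA) \cite{kandala}, the family alternates entangling gates supplied by the device with trainable gates, most of which act on single sites. Such a search can fail in two ways. The family may contain no state of low energy, or it may contain one that the optimizer cannot locate.

The barren plateau phenomenon \cite{mcclean} is normally counted as a failure of the second kind. It says that $f$ and its gradient are very small at a random point. Many works quantify how small \cite{cerezo,uvarov,friedrich}. Napp \cite{napp} did so for a model in which the entanglers are drawn at random and then held fixed. Building on \cite{dalzell}, he expressed the variance $g_\bx$ of each term of $H$ through a random walk, and bounded it in terms of the depth, the locality and the qudit dimension $q$.

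An average does not reveal whether good parameters exist. The usual picture is that they do, and that they lie in a \emph{narrow gorge} \cite{cerezo}. Plateaus and gorges are known to be equivalent once a deep minimum is assumed to exist \cite{arrasmith}, and special initializations \cite{grant,park,kulshrestha} aim to start training away from the flat region. If every gate is fully trainable, the circuit can at least be set to prepare any product state. With fixed entanglers this is no longer evident. Nevertheless, one might expect arbitrary single-qudit gates to be enough. They supply $q^2$ parameters on every wire, and together with any entangling gate they are universal \cite{brylinski}.

Few known bounds hold for all parameter values. Zhang et al.\ \cite{zhang} bound the variation of $f$ when one local gate is optimized inside a 2-design. Noise flattens the whole landscape, at a rate set by the noise strength \cite{wang}. Dual-unitary circuits thermalize special entangled inputs exactly \cite{piroli}, but that argument does not cover general product inputs or generic gates. The closest results concern a single gate. Chen et al.\ \cite{chen08} showed that two-qudit gates which entangle every product state exist exactly when $q\geq4$. For large $q$, a Haar-random gate entangles all product states almost maximally \cite{hlw,chen12}.

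For circuits, high-order design bounds \cite{bhh,shh,baer} permit a union bound over a small number of parameters. With full single-qudit control, a direct union bound meets two obstacles. First, a Haar-random gate sends one given product state close to another with probability $e^{-\Theta(q^2)}$, while a net for a single wire already has $e^{\Theta(q^2)}$ points. Second, the number of wires in a light cone can be exponential in the depth. We know of no published bound on the optimum of a noiseless circuit in this setting.

Here we prove such a bound for Napp's model with Haar-random entanglers. It applies to every architecture in which no entangler is immediately repeated on the same pair, provided $q$ is at least a fixed polynomial in the depth and locality. We show that optimizing all parameters jointly raises the mean square of a $k$-local term from $g_\bx$ to at most $q^{2k}g_\bx^{c}$, for a constant $c>0$. In this regime a barren plateau is a failure of the first kind, which no initialization, optimizer or measurement budget can repair. We also show that weak noise can replace the restriction on the depth, and we identify four changes to the model that bring the gorge back. The polynomial we obtain has a large degree, so these are asymptotic results and do not describe present hardware.

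\section{Setup and notation}

There are $n$ qudits of dimension $q$, initially in the state $\ket{0^n}$. An \emph{architecture} is a list of pairs $e_1,\dots,e_m$ of qudits, arranged in $d$ layers of disjoint pairs, in which each qudit appears at least once. It is \emph{simple} if, between any two occurrences of the same pair, some gate acts on exactly one member of that pair. The usual brickwork architectures are simple. As in \cite{dalzell,napp}, an architecture has \emph{regular connectivity} $r$ if every $r$ consecutive layers contain a gate between each nonempty proper subset of the qudits and its complement.

The gate applied to $e_t$ is
\begin{equation}\label{eq:gate}
U_t=(u_{t,1}\ot u_{t,2})\,L_tV_tR_t\,(u_{t,3}\ot u_{t,4}).
\end{equation}
The \emph{entanglers} $V_t$ are independent and Haar-random in $\mathrm{U}(q^2)$. The $u_{t,a}$ are trainable and range over all of $\mathrm{U}(q)$. The factors $L_t$ and $R_t$ are products of at most $\ell$ trainable two-qudit rotations in total. Following \cite{napp}, a rotation has the form $We^{-iB\phi}W'$ and is $2\pi$-periodic in its angle $\phi$. The unitaries $W,W'$ and the Hermitian generator $B$ are fixed independently of the entanglers, and we require $\|B\|\leq q^2$. Pure single-qudit control is the case $\ell=0$. We write $\theta$ for all the $u_{t,a}$ and all the angles, and $\rho(\theta)$ for the output state.

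Expand a traceless Hamiltonian as $H=\sum_{\bx\neq\bze}c_\bx M_\bx$. Here $M_\bx=M_{\bx_1}\ot\cdots\ot M_{\bx_n}$, with $M_0=I$ and $\tr(M_a^\dg M_b)=q\delta_{ab}$. The support of $\bx$ is its set of nonzero positions, and $|\bx|$ is the size of the support. We compare
\begin{align}
g_\bx&=\E_V\big|\tr M_\bx\rho(\theta)\big|^2,\\
G_\bx&=\E_V\sup_\theta\big|\tr M_\bx\rho(\theta)\big|^2 .
\end{align}
The first does not depend on $\theta$ and is the quantity studied in \cite{napp}. In the second, the parameters are chosen with full knowledge of the entanglers.

Let $A$ be a nonempty set of qudits. A \emph{path} from $A$ is a sequence of sets $\omega=(S_m,\dots,S_0)$ with $S_m=A$, such that $S_{t-1}$ agrees with $S_t$ outside $e_t$, and $S_{t-1}$ meets $e_t$ if and only if $S_t$ does. These are the possible histories of the support of an operator evolved backwards in time \cite{harrowlow,nahum}.

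Gate $t$ is \emph{touched} if $S_t$ meets $e_t$. Its \emph{active outputs} are $S_t\cap e_t$, and its \emph{active inputs} are $S_{t-1}\cap e_t$. A touched gate is a \emph{boundary gate} unless all four of its wires are active. Let $v(\omega)$ count the touched gates and $b(\omega)$ the boundary gates. Define
\begin{equation}
\kappa_A=\min_\omega b(\omega),\qquad
\Lambda_A=\max_\omega\frac{v(\omega)}{\max\{b(\omega),1\}} .
\end{equation}
Thus $\kappa_A$ is the smallest boundary of a path, and $\Lambda_A\geq1$ is the largest ratio of volume to boundary.

\begin{lemma}\label{lem:geometry}
Let $\bx\neq\bze$ have support $A$. Then $\Lambda_A\leq d(|A|+1)$. If the architecture has regular connectivity $r$, then $\kappa_A\geq\min\{\lfloor d/r\rfloor,n-|A|\}$. If $q\geq4$ and $q^2\geq4\Lambda_A$, then
\begin{equation}
g_\bx\geq q^{-4\kappa_A-2|\bx|}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:paths}.

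\section{General upper bound}

Our main result is the following.

\begin{theorem}\label{thm:main}
For each $0<\eps\leq1$ there is a constant $C_\eps$ with the following property. Let the architecture be simple, let $\ell\leq q^{2-\eps}$, and let $\bx\neq\bze$ have support $A$. If $q\geq C_\eps\Lambda_A^{72/\eps}$, then
\begin{equation}\label{eq:main}
g_\bx\leq G_\bx\leq q^{|\bx|-\eps\kappa_A/12}\leq q^{2|\bx|}\,g_\bx^{\eps/48}.
\end{equation}
\end{theorem}

For single-qudit control one may take $\eps=1$. By Lemma~\ref{lem:geometry}, a polynomial in $d$ and $|\bx|$ suffices for $q$, however many qudits and parameters the light cone contains.

We describe the argument here and give the details in the appendices. Let $\cD_iZ=(I_i/q)\ot\tr_iZ$ and $\Pi_i=1-\cD_i$. Both are orthogonal projections for the Hilbert--Schmidt norm $\|\cdot\|_2$. With $\Pi_S=\prod_{i\in S}\Pi_i$, the component of $\rho$ with support exactly $S$ is $\rho^{[S]}=\Pi_S\tr_{S^c}\rho$. A term with support $A$ satisfies
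\begin{equation}\label{eq:cs}
|\tr M_\bx\rho|\leq q^{|A|/2}\|\rho^{[A]}\|_2 .
\end{equation}
Tracking supports through the circuit gives a decomposition
\begin{equation}\label{eq:sum}
\rho^{[A]}(\theta)=\sum_\omega\sigma^\omega(\theta)
\end{equation}
over paths from $A$, in which $\sigma^\omega$ depends only on the gates that $\omega$ touches. The central estimate is a boundary law for each path, uniform in $\theta$.

\begin{lemma}\label{lem:path}
There is an absolute constant $C_1$ such that the following holds. Let $0<\eps\leq1$, let $q$ be sufficiently large in terms of $\eps$, let the architecture be simple, and let $\ell\leq q^{2-\eps}$. Every path with $v$ touched gates and $b\geq1$ boundary gates satisfies
\begin{equation}
\Big(\E_V\sup_\theta\|\sigma^\omega\|_2^2\Big)^{1/2}
\leq\Big(C_1\frac{v^2}{b^2}\,q^{-\eps/12}\Big)^{b}.
\end{equation}
\end{lemma}

For fixed $\theta$, a typical boundary gate shrinks the norm of the operator passing through it by a power of $q$. Optimizing $\theta$ can make the gate atypical for that operator. Concentration of measure limits this effect. Each gate that matters is a typical gate plus a shift $\Delta$, and the squared Hilbert--Schmidt norms of the shifts sum to roughly $v$. This splitting is the standard isoperimetric treatment of quadratic chaos \cite{lt}.

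The difficulty is that a shift of constant norm can cancel the entire gain at its own gate. We show that the gain is then recovered at an earlier gate. A harmful shift must be close to a product on its two outputs. Since a Haar-random gate has no large matrix element between product states, the shift must project its two inputs onto a highly entangled vector. In a simple architecture those inputs do not come from a common gate. The projection then costs a power of $q$ at the next gate back, even if that gate is shifted too.

Summing Lemma~\ref{lem:path} over paths gives Theorem~\ref{thm:main}. It has the following consequence for the landscape and for entanglement.

\begin{corollary}\label{cor:landscape}
Let the architecture be simple, with depth $d$ and regular connectivity $r$. Let $0<\eps\leq1$, $\ell\leq q^{2-\eps}$ and $q\geq C_\eps(d(k+1))^{72/\eps}$. Put $\kappa=\min\{\lfloor d/r\rfloor,n-k\}$. For every traceless $k$-local $H$,
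\begin{equation}\label{eq:landscape}
\E_V\sup_\theta f(\theta)^2\leq\Big(\sum_\bx|c_\bx|\Big)^2q^{k-\eps\kappa/12}.
\end{equation}
The derivative with respect to an angle with generator $B$ obeys the same bound multiplied by $4\|B\|^2$. For every set $A$ of at most $k$ qudits,
\begin{equation}\label{eq:purity}
\E_V\sup_\theta\tr\rho_A(\theta)^2\leq q^{-|A|}+3q^{-\eps\kappa/12}.
\end{equation}
\end{corollary}

For example, take a brickwork circuit on a lattice of fixed dimension, with $k$ constant and $\sum|c_\bx|$ polynomial in $n$. If $d=\lceil\log n\rceil$ and $q$ is a large enough power of $\log n$, then with high probability $|f|\leq n^{-\Omega(\log\log n)}$ everywhere. If $d=n$ and $q$ is a large enough power of $n$, the bound is $e^{-\Omega(n\log n)}$. Taking $|A|=k=d\leq n/2$ in Eq.~\eqref{eq:purity} shows that $A$ acquires entropy $\Omega(d\log q)$ under every choice of controls.

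Expansion in the architecture lowers the required dimension to a constant.

\begin{corollary}\label{cor:tree}
Let the architecture be simple, with every qudit acted on in every layer. Let $|\bx|=1$, and suppose that each gate in the backward light cone of $\bx$ has only one output in that light cone. If $0<\eps\leq1$, $\ell\leq q^{2-\eps}$ and $q\geq C_\eps$, then $G_\bx\leq q^{1-\eps d/12}$.
\end{corollary}

\section{Arbitrary depth with weak noise}

The depth enters Theorem~\ref{thm:main} only through paths whose volume is much larger than their boundary. A small amount of noise suppresses these paths.

\begin{theorem}\label{thm:noise}
Let the architecture be simple, with $0<\eps\leq1$ and $\ell\leq q^{2-\eps}$. After each gate $U_t$, apply the channel $(1-p)\,\mathrm{id}+p\cD_i$ to both qudits $i\in e_t$, where $0<p\leq1$. If $q\geq C_\eps p^{-72/\eps}$, then at every depth the noisy circuit satisfies
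\begin{equation}
G_\bx\leq q^{|\bx|-\eps\kappa_A/12}
\end{equation}
for each $\bx\neq\bze$ with support $A$.
\end{theorem}

Here $q$ is independent of $n$ and $d$. The bound of \cite{wang} decays at a rate of order $p$ per layer, and $p$ may be as small as $(C_\eps/q)^{\eps/72}$. The rate in Theorem~\ref{thm:noise} is instead of order $(\eps/r)\log q$, until $d/r$ reaches $n-|\bx|$.

\section{When the gorge returns}

The next statement shows the limits of Theorem~\ref{thm:main}. Part (a) follows at once from \cite{chen08}. The proof is in Appendix~\ref{app:gorges}.

\begin{proposition}\label{prop:gorges}
On every architecture, the ansatz can prepare every pure product state in each of the following cases.
\begin{itemize}
\item[(a)] $q\leq3$ and $\ell=0$, for arbitrary entanglers.
\item[(b)] $\ell=2(q^2-1)$ with a suitable fixed list of rotations, for arbitrary $q$ and arbitrary entanglers.
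\item[(c)] $q$ is odd and $\ell=0$, with entanglers drawn from a suitable exact 2-design.
\end{itemize}
The following also holds.
\begin{itemize}
\item[(d)] Fix $n$ and $q$, take $\ell=0$ and Haar-random entanglers, and repeat a list of pairs that forms a connected graph. Almost surely, at all sufficiently large depths the ansatz implements every unitary up to a phase.
\end{itemize}
\end{proposition}

By (b), the exponent $2$ in the condition $\ell\leq q^{2-\eps}$ is optimal. By (c), no second-moment calculation can decide whether a gorge exists: two ensembles can have the same $g_\bx$ for every architecture and every term, and yet have very different optima. By (d), a noiseless theorem must restrict the depth in some way.

\section{Discussion}

For Haar-random entanglers on large enough qudits, the variance studied in \cite{napp} controls the optimum of each local term up to a fixed power and a prefactor. One consequence is that expressive power is not monotone in the depth. Before any entangler is applied, the controls reach the ground state of every one-local Hamiltonian. In the range of Corollary~\ref{cor:landscape} they cannot move its energy appreciably from zero. At much greater depth they reach the ground state again. Another consequence is that counting parameters is a poor guide to what an ansatz can do. On the order of $q^2$ well-chosen two-qudit parameters per entangler open a gorge, while the same number of single-qudit parameters do not.

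We have not treated noiseless lattice circuits with fixed $q$ and growing depth. We expect that, above some constant $q$, their landscapes are uniformly flat at least up to linear depth. Our proof stops short of this because it uses the randomness of gates near the boundary of a path, whereas the optimizer controls the whole volume. Proposition~\ref{prop:gorges}(a) shows that the constant would have to be at least $4$. We also leave open whether the power $\eps/48$ can be raised to $1-o(1)$ for single-qudit control, and whether the theorem holds when all entanglers are copies of one random gate.

\onecolumngrid
\appendix

\section{Paths (proofs of Lemma~\ref{lem:geometry} and Eq.~\eqref{eq:sum})}\label{app:paths}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Read a path backwards in time. The set $S_t$ is never empty. It changes only at boundary gates, and each of these brings in at most one new qudit. So at most $|A|+b$ qudits are ever active, and $v\leq d(|A|+b)$. This gives the bound on $\Lambda_A$.

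If some $S_t$ contains every qudit, then $b\geq n-|A|$. Otherwise every $r$ consecutive layers contain a boundary gate. Indeed, if they did not, $S_t$ would be constant on those layers, and a gate joining it to its complement would be a boundary gate. This gives the bound on $\kappa_A$.

For the last claim we use Theorem~1 of \cite{napp}, which can be stated as follows. Give the qudits independent bits $s_i$, each equal to $1$ with probability $1/(q+1)$. A gate leaves two equal bits unchanged. It turns two unequal bits into $11$ with probability $1/(q^2+1)$, and into $00$ otherwise. Then $g_\bx$ is the expectation of $\prod_{i\in A}s_i$ after the last gate.

Given the input bits $s_i,s_j$ of a gate, its common output bit has mean
\begin{equation}
\frac{s_i+s_j}{q^2+1}+\frac{q^2-1}{q^2+1}\,s_is_j .
\end{equation}
Let $h(\omega)\leq b(\omega)$ count the gates with exactly one active input. Substituting backwards through the circuit gives
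\begin{equation}
g_\bx=\sum_\omega\Big(\frac1{q^2+1}\Big)^{h(\omega)}\Big(\frac{q^2-1}{q^2+1}\Big)^{v(\omega)-h(\omega)}(q+1)^{-|S_0|}.
\end{equation}
Keep a single path with $b=\kappa_A$. It has $|S_0|\leq|A|+b$, and its middle factor is at least $e^{-4v/q^2}\geq e^{-b-1}$. For $q\geq4$ we have $e(q^2+1)(q+1)\leq q^4$ and $e(q+1)\leq q^2$. Hence $g_\bx\geq q^{-4b-2|A|}$.
\end{proof}

We next define the operators in Eq.~\eqref{eq:sum}. Let $\rho_t$ be the state after gate $t$. Then
\begin{equation}\label{eq:components}
\rho_t=\sum_S\rho_t^{[S]}\ot(I/q)^{\ot S^c}.
\end{equation}
Conjugation by $U_t$ does not change the support outside $e_t$. It also preserves the property of meeting $e_t$. For a path $\omega$, define operators $\sigma_t$ on $S_t$ by $\sigma_0=(\ket0\bra0-I/q)^{\ot S_0}$ and
\begin{equation}\label{eq:recursion}
\sigma_t=\Pi_{S_t\cap e_t}\tr_{e_t\setminus S_t}\Big[U_t\big(\sigma_{t-1}\ot(I/q)^{\ot(e_t\setminus S_{t-1})}\big)U_t^\dg\Big].
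\end{equation}
At an untouched gate this reads $\sigma_t=\sigma_{t-1}$. Put $\sigma^\omega=\sigma_m$. Inserting Eq.~\eqref{eq:components} before each gate proves Eq.~\eqref{eq:sum}.

\section{Estimates for one gate}\label{app:gate}

Throughout, $C$ denotes an absolute constant that may change from line to line, and $q$ is sufficiently large in terms of $\eps$. We may assume $\ell=\lfloor q^{2-\eps}\rfloor$. Set
\begin{equation}
\tau=q^{-\eps/12},\qquad\delta=\tau^4=q^{-\eps/3},
\end{equation}
so that $\tau\geq q^{-1/4}$ and $\delta\geq q^{-1/2}$. For any array, $\|\cdot\|_2$ is the Euclidean norm of its entries. For a matrix, $\|\cdot\|$ is the operator norm. We often use two elementary facts. Contracting two arrays with each other gives an array whose norm is at most the product of their norms. Also, $\|\tr_jZ\|_2\leq\sqrt q\,\|Z\|_2$.

\subsection{Concentration, product states and caps}

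If $U$ is Haar-random in $\mathrm{U}(N)$ and $F$ is $1$-Lipschitz for $\|\cdot\|_2$, then $\Pr[F\geq\E F+s]\leq e^{-Ns^2/12}$ \cite[Corollary~17]{meckes}. Apply this to $\pm\dist(U,\cT)$, where $\cT\subseteq\mathrm{U}(q^2)$ is closed and has measure at least $1/2$. The lower tail shows that the mean distance is $O(1/q)$. The upper tail then gives an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:iso}
\E\exp\big(c_0q^2\dist(U,\cT)^2\big)\leq2 .
\end{equation}

For a two-qudit operator $P$, let $\|P\|_\inj$ be the largest value of $|\bra{\alpha_1,\alpha_2}P\ket{\alpha_3,\alpha_4}|$ over unit vectors $\alpha_1,\dots,\alpha_4\in\bbC^q$. The next lemma is a net argument of the kind used in \cite{hlw,chen12}.

\begin{lemma}\label{lem:product}
For each $t$, $\Pr[\sup_\theta\|U_t\|_\inj>\delta]\leq e^{-q}$.
\end{lemma}

\begin{proof}
The single-qudit gates do not affect $\|U_t\|_\inj$. Round the $\ell$ angles to a grid of spacing $1/(\ell q^3)$. This changes $U_t$ by at most $1/q\leq\delta/2$ in operator norm. Restrict each $\alpha_a$ to a $1/8$-net of the unit sphere, of size at most $17^{2q}$. By multilinearity this reduces the supremum by at most a factor of $2$.

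There remain $\exp(O(q^{2-\eps}\log q))$ matrix elements. Each is distributed as one coordinate of a uniform unit vector in $\bbC^{q^2}$, so its modulus exceeds $\delta/4$ with probability at most $e^{-(q^2-1)\delta^2/16}$. Since $q^2\delta^2=q^{2-2\eps/3}$, a union bound proves the claim.
\end{proof}

Call $w\in\bbC^q\ot\bbC^q$ a \emph{cap} if $\|w\|_2\leq1$ and $w$ has operator norm at most $\delta$ as a $q\times q$ matrix. The caps form the unit ball of a norm on a real space of dimension $2q^2$. Fix a $1/2$-net $\cW$ of this ball, in that norm, with $|\cW|\leq5^{2q^2}$. The supremum of any seminorm over all caps is at most twice its maximum over $\cW$.

A cap is applied to an operator from the left only. Thus $\bra w_{il}Z$ has lost the ket indices of qudits $i$ and $l$, and retains their bra indices. Applying a cap never increases $\|\cdot\|_2$. If one of its qudits carries the identity, the cap acts as a $q\times q$ matrix on the ket index of the other. Hence
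\begin{equation}\label{eq:capid}
\big\|\bra w_{il}\big((I_i/q)\ot Z\big)\big\|_2\leq\frac\delta q\|Z\|_2 .
\end{equation}

In the next two lemmas $U$ acts on qudits $i,j$. The array $Y$ is fixed. It has ket and bra indices for $i$ and $j$, and any number of further indices.

\subsection{Creating a cap}

\begin{lemma}\label{lem:create}
There is a closed set $\cT\subseteq\mathrm{U}(q^2)$ of measure at least $1/2$, depending on $Y$, with the following property. If $\gamma\geq1$, $\|U\|_\inj\leq\gamma\delta$ and $K=\dist(U,\cT)$, then
\begin{equation}
\big\|\Pi_i\tr_j(UYU^\dg)\big\|_2\leq C\gamma(1+K^2)\max\Big\{\tau\|Y\|_2,\ \tau^{-2}\max_{w\in\cW}\|\bra w_{ij}Y\|_2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\|Y\|_2=1$. Write its entries as $Y_{\mu\mu'z}$, where $\mu$ and $\mu'$ are the ket and bra indices of the pair $ij$, and $z$ collects the rest. Define $\Phi(P,Q)=\tr_j(PYQ^\dg)$, so that
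\begin{equation}\label{eq:Phi}
\Phi(P,Q)_{aa'z}=\sum_{c,\mu,\mu'}P_{ac,\mu}\,Y_{\mu\mu'z}\,\overline{Q}_{a'c,\mu'} .
\end{equation}

\emph{The typical set.} Let $T$ be Haar-random. Conjugation by $T$ fixes the identity and acts irreducibly on the $q^4-1$ dimensions of traceless operators. Up to an isometry, $\Pi_i\tr_j$ is $\sqrt q$ times the projection onto $q^2-1$ of these dimensions. Therefore
\begin{equation}\label{eq:typical}
\E\|\Pi_i\Phi(T,T)\|_2^2\leq\frac q{q^2+1}.
\end{equation}

Next, regard $TY$ as a matrix $N_T$ with rows $(a,z)$ and columns $(c,\mu')$. By Eq.~\eqref{eq:Phi}, $\|\Phi(T,Q)\|_2\leq\|N_T\|\,\|Q\|_2$ for every $Q$. The quantity $\tr(N_TN_T^\dg)^2$ is the purity of the unit vector $TY$ across a cut that separates the two outputs of $T$. Let $\mathsf S_i$ swap two copies of qudit $i$. The two-copy Haar average \cite{nahum,dalzell} is
\begin{equation}\label{eq:twirl}
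\E\,(T^\dg)^{\ot2}\,\mathsf S_i\,T^{\ot2}=\frac q{q^2+1}\,(I+\mathsf S_i\mathsf S_j).
\end{equation}
So the expected purity is $q/(q^2+1)$ times a sum of two purities of $Y$, and $\E\|N_T\|^4\leq2/q$. The same argument for $Y^\dg$ controls $\Phi(Q,T)$.

Let $\cT$ consist of the unitaries $T$ that satisfy, for all $Q$,
\begin{equation}
\|\Pi_i\Phi(T,T)\|_2\leq\sqrt{8/q},\quad
\|\Phi(T,Q)\|_2\leq2q^{-1/4}\|Q\|_2,\quad
\|\Phi(Q,T)\|_2\leq2q^{-1/4}\|Q\|_2,\quad
\|T\|_\inj\leq\delta .
\end{equation}
By Markov's inequality and Lemma~\ref{lem:product}, each condition fails with probability at most $1/8$.

Write $U=T+\Delta$ with $T\in\cT$ and $\|\Delta\|_2=K$. Then $\|\Delta\|_\inj\leq2\gamma\delta$, and
\begin{equation}\label{eq:split}
\|\Pi_i\Phi(U,U)\|_2\leq C\tau(1+K)+\|\Phi(\Delta,\Delta)\|_2 .
\end{equation}

\emph{The shift.} Let $\|P\|_{(i)}$ be the operator norm of the array $P_{ac,\mu}$ with row index $a$. Let $\|P\|_{(j)}$ be its operator norm with row index $c$. We claim that
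\begin{equation}\label{eq:three}
\|\Phi(P,Q)\|_2\leq\min\big\{\|P\|_{(i)},\ \|P\|_{(j)},\ \|PY\|_2\big\}\,\|Q\|_2 .
\end{equation}
The three bounds come from the three orders of contraction in Eq.~\eqref{eq:Phi}. For the first, contract $Y$ with $\overline Q$ and then apply $P$ as a map from $(c,\mu)$ to $a$. For the second, contract $P$ with $\overline Q$ over $c$, which gives norm at most $\|P\|_{(j)}\|Q\|_2$, and then contract with $Y$. For the third, form $PY$ first.

Let $P_i$ be the spectral projection of $\tr_j(\Delta\Delta^\dg)$ onto eigenvalues greater than $\tau^2K^2$. Define $P_j$ in the same way from $\tr_i(\Delta\Delta^\dg)$. Both operators have trace $K^2$, so both projections have rank at most $\tau^{-2}$. Split
\begin{equation}
\Delta=(1-P_j)\Delta+(1-P_i)P_j\Delta+P_iP_j\Delta .
\end{equation}
The first term has $\|\cdot\|_{(j)}\leq\tau K$, and the second has $\|\cdot\|_{(i)}\leq\tau K$. By Eq.~\eqref{eq:three},
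\begin{equation}\label{eq:shift}
\|\Phi(\Delta,\Delta)\|_2\leq2\tau K^2+K\|P_iP_j\Delta Y\|_2 .
\end{equation}

Choose orthonormal bases $\{\ket a\}$ and $\{\ket c\}$ for the ranges of $P_i$ and $P_j$. Each vector $\bra{a,c}\Delta$ has Euclidean norm at most $K$. As a $q\times q$ matrix it has operator norm at most $\|\Delta\|_\inj\leq2\gamma\delta$. It is therefore $\max\{K,2\gamma\}$ times a cap. There are at most $\tau^{-4}$ pairs $(a,c)$, so
\begin{equation}
\|P_iP_j\Delta Y\|_2=\Big(\sum_{a,c}\|\bra{a,c}\Delta Y\|_2^2\Big)^{1/2}\leq2\tau^{-2}\max\{K,2\gamma\}\max_{w\in\cW}\|\bra wY\|_2 .
\end{equation}
Together with Eqs.~\eqref{eq:split} and \eqref{eq:shift}, this proves the lemma.
\end{proof}

\subsection{Removing a cap}

\begin{lemma}\label{lem:remove}
Let $\Omega$ be either one fixed cap $\bra w_{il}$ or a product of two fixed caps $\bra w_{il}\bra{w'}_{jl'}$, where $i,j,l,l'$ are distinct qudits. Let $\nu\in\{1,2\}$ be the number of caps. There is a closed set $\cT\subseteq\mathrm{U}(q^2)$ of measure at least $1/2$, depending on $Y$ and $\Omega$, such that for every $U$, with $K=\dist(U,\cT)$,
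\begin{align}
\big\|\Omega\,\Pi_i\Pi_j(UYU^\dg)\big\|_2&\leq3(1+K)\,\delta^\nu\|Y\|_2,\label{eq:remove1}\\
\big\|\Omega\,\Pi_i\tr_j(UYU^\dg)\big\|_2&\leq3(1+K)\,\delta\|Y\|_2\qquad\text{if }\nu=1.\label{eq:remove2}
\end{align}
\end{lemma}

\begin{proof}
Normalize $\|Y\|_2=1$. For an operator $P$ on $ij$, put $J_P=\Omega P$, regarded as a matrix whose input is $ijl$ or $ijll'$. Each cap meets only one output of $P$, and acts on that output as a matrix of operator norm at most $\delta$. Hence
\begin{equation}\label{eq:J}
\|J_P\|_2\leq\delta^\nu\|P\|_2 .
\end{equation}
For Haar-random $T$,
\begin{equation}
\E J_T^\dg J_T=q^{-2}I_{ij}\ot\tr_{ij}(\Omega^\dg\Omega)\leq(\delta^2/q)^\nu I .
\end{equation}
So the set $\cT=\{T:\|J_TY\|_2\leq\sqrt{2/q}\,\delta^\nu\}$ has measure at least $1/2$. Write $U=T+\Delta$ with $T\in\cT$ and $\|\Delta\|_2=K$, and put $Z=UYU^\dg$.

By Eq.~\eqref{eq:J}, $\|\Omega Z\|_2=\|J_UY\|_2\leq(1+K)\delta^\nu$. It remains to account for the projections. If qudit $i$ is capped, Eq.~\eqref{eq:capid} gives
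\begin{equation}
\|\Omega\,\cD_iZ'\|_2\leq\delta q^{-1/2}\|Z'\|_2\leq\delta^\nu\|Z'\|_2
\end{equation}
for every $Z'$, and likewise for $j$. When $\nu=1$, the projection $\Pi_j$ commutes with $\Omega$ and can be dropped, and $\Pi_iZ=Z-\cD_iZ$. When $\nu=2$, use $\Pi_i\Pi_jZ=Z-\cD_iZ-\cD_j\Pi_iZ$. In both cases Eq.~\eqref{eq:remove1} follows.

For Eq.~\eqref{eq:remove2}, expand
\begin{equation}
\Omega\,\Pi_i\tr_jZ=\tr_j(J_TYT^\dg)+\tr_j(J_TY\Delta^\dg)+\tr_j(J_\Delta YU^\dg)-\Omega\big((I_i/q)\ot\tr_{ij}Y\big).
\end{equation}
The first term has norm at most $\sqrt q\,\|J_TY\|_2\leq\sqrt2\,\delta$. The second is a contraction of $J_TY$ with $\overline\Delta$, so its norm is at most $\delta K$. The third is a contraction of $J_\Delta$ with $YU^\dg$, so its norm is at most $\delta K$ by Eq.~\eqref{eq:J}. The fourth has norm at most $\delta$ by Eq.~\eqref{eq:capid}.
\end{proof}

\section{Estimate for one path (proof of Lemma~\ref{lem:path})}\label{app:onepath}

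Fix a path with $v$ touched gates and $b\geq1$ boundary gates, and put $\lambda=v/b\geq1$.

\subsection{Discretizing the parameters}

We use Bernstein's inequality \cite[Chapter~11]{boas}: a finite sum of exponentials $F(s)$ with real frequencies in $[-a,a]$ satisfies $\sup_{\mathbb R}|F'|\leq a\sup_{\mathbb R}|F|$. By duality it also holds for vector-valued sums. It lets us discretize with a relative error, which matters because the supremum we are bounding is exponentially small.

Let $\eta=1/(20\lambda)$. There is a set of at most $(C/\eta)^{2q^2}$ unitaries such that every $u\in\mathrm{U}(q)$ equals $e^{iB}u'$ for some $u'$ in the set and some Hermitian $B$ with $\|B\|\leq\eta$. Use this net for each single-qudit gate, and use a grid of spacing $\eta/(\ell q^2)$ for each angle.

Consider one touched gate with all other gates fixed, and let $\Sigma$ be the supremum of $\|\sigma^\omega\|_2$ over its parameters. The operator $\sigma^\omega$ is linear in $U_t\ot\overline U_t$. Along a curve $s\mapsto e^{isB}u'$ it is therefore a sum of exponentials with frequencies at most $2\eta$ in modulus, and its norm is at most $\Sigma$ for all real $s$. So rounding one single-qudit gate changes $\sigma^\omega$ by at most $2\eta\Sigma$. In the same way, rounding one angle changes it by at most $2\eta\Sigma/\ell$. The maximum over the net for this gate is thus at least $(1-10\eta)\Sigma$.

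Apply this to the touched gates one at a time. We obtain a finite set $\Theta$ of parameters, independent of the entanglers, such that
\begin{equation}\label{eq:net}
\sup_\theta\|\sigma^\omega\|_2\leq(1-10\eta)^{-v}\max_{\theta\in\Theta}\|\sigma^\omega\|_2\leq e^{b}\max_{\theta\in\Theta}\|\sigma^\omega\|_2,
\qquad\log|\Theta|\leq Cq^2v\log(2\lambda).
\end{equation}
The size bound uses $\ell\log q\leq q^2$, which holds for large $q$.

\subsection{The backward recursion}

A \emph{labeling} $\xi$ assigns to each boundary gate either a blank or an element of $\cW$. There are at most $e^{Cq^2b}$ labelings. A labeling determines collections $\cC_m,\dots,\cC_0$ of caps, where the caps in $\cC_t$ sit on disjoint pairs in $S_t$. Start with $\cC_m=\varnothing$, and pass from $t$ to $t-1$ by the following rules.
\begin{enumerate}
\item If some caps in $\cC_t$ meet $e_t$, remove them.
\item If no cap meets $e_t$ and gate $t$ has exactly one active output, look at its label. If the label is $w\in\cW$ and both inputs are active, add the cap $w$ on $e_t$. Otherwise change nothing.
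\item In all other cases change nothing.
\end{enumerate}
Rule 2 applies at most $b$ times. Each use of Rule 1 removes a cap created by Rule 2, so Rule 1 also applies at most $b$ times.

A cap created on $e_s$ is removed at the latest earlier gate that meets $e_s$, if there is one. Because the architecture is simple, that gate contains exactly one qudit of the cap. This is the only use of simplicity, and it ensures that Lemma~\ref{lem:remove} applies under Rule 1.

Fix $\theta\in\Theta$. Let $X_t$ be the result of applying the caps in $\cC_t$ to $\sigma_t$, and define
\begin{equation}
\Psi_t=\tau^{-3|\cC_t|}\,\|X_t\|_2 .
\end{equation}
Then $\Psi_m=\|\sigma^\omega\|_2$. At the other end, $\pi=\ket0\bra0-I/q$ has $\|\pi\|\leq\|\pi\|_2\leq1$, so every cap satisfies $\|\bra w(\pi\ot\pi)\|_2\leq\|\pi\|_2\,\delta\,\|\pi\|\leq\delta$. Since $\delta=\tau^4$, this gives $\Psi_0\leq1$.

At a touched gate $t$, apply to $\sigma_{t-1}$ those caps in $\cC_t$ that do not meet $e_t$. Tensor the result with $I/q$ on the inactive input, if there is one, and call it $Y_t$. These caps commute with the map in Eq.~\eqref{eq:recursion}. Under Rule 1, let $K_t$ be the distance from $U_t$ to the set given by Lemma~\ref{lem:remove} for $Y_t$ and the removed caps. Under Rule 2, let $K_t$ be the distance from $U_t$ to the set given by Lemma~\ref{lem:create} for $Y_t$. Under Rule 3, put $K_t=0$. Both $X_t$ and $K_t$ depend on $\xi$ only through the labels of gates later than $t$.

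Let $\gamma_t=1$ if $\sup_\theta\|U_t\|_\inj\leq\delta$, and $\gamma_t=1/\delta$ otherwise. Then $\|U_t\|_\inj\leq\gamma_t\delta$ always holds. The $\gamma_t$ are independent, and $\E\gamma_t^4\leq2$ by Lemma~\ref{lem:product}.

We now compare $\Psi_t$ with $\Psi_{t-1}$.

\emph{Rule 1.} Suppose $\nu$ caps are removed. We have $\|Y_t\|_2\leq\|X_{t-1}\|_2$. Use Eq.~\eqref{eq:remove1} if both outputs are active, and Eq.~\eqref{eq:remove2} otherwise. This gives
\begin{equation}
\Psi_t\leq3(1+K_t)\,(\delta\tau^{-3})^\nu\,\Psi_{t-1}\leq3\tau(1+K_t)\,\Psi_{t-1}.
\end{equation}

\emph{Rule 2.} Apply Lemma~\ref{lem:create}. If the first entry of the maximum is at least the second, choose the blank label. This is always so when an input is inactive, because Eq.~\eqref{eq:capid} then gives $\|\bra wY_t\|_2\leq\delta\|Y_t\|_2$. Otherwise choose the maximizing $w\in\cW$ as the label. The new cap contributes a factor $\tau^3$, which more than cancels the $\tau^{-2}$. In either case
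\begin{equation}
\Psi_t\leq C\tau\gamma_t(1+K_t^2)\,\Psi_{t-1}.
\end{equation}

\emph{Rule 3.} The gate is untouched, or it has two active outputs and meets no cap. Unitary conjugation and the projections do not increase the norm, so $\Psi_t\leq\Psi_{t-1}$. If it is a boundary gate, then one input is inactive. The factor $\|I/q\|_2=q^{-1/2}$ then gives $\Psi_t\leq\tau\Psi_{t-1}$.

Choosing the labels in the order $t=m,\dots,1$ produces a single labeling for which all these inequalities hold. Every boundary gate contributes a factor $\tau$. Define
\begin{equation}
Z=\max_{\theta\in\Theta}\max_\xi\sum_tK_t(\theta,\xi)^2,\qquad
\Gamma=\prod_{t\text{ boundary}}\gamma_t .
\end{equation}
By the inequality of arithmetic and geometric means, a product of at most $b$ distinct factors $1+K_t^2$ is at most $(1+Z/b)^b$. Also $1+K_t\leq\sqrt2\,(1+K_t^2)^{1/2}$. With Eq.~\eqref{eq:net}, we obtain for every realization of the entanglers
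\begin{equation}\label{eq:pointwise}
\sup_\theta\|\sigma^\omega\|_2\leq(C\tau)^b\,\Gamma\,(1+Z/b)^{3b/2}.
\end{equation}

\subsection{The total size of the shifts}

Now fix both $\theta\in\Theta$ and $\xi$ in advance. The rule used at each gate and all the caps are then deterministic. The set that defines $K_t$ depends only on $V_1,\dots,V_{t-1}$, and conditionally on these, $U_t$ is Haar-random. Applying Eq.~\eqref{eq:iso} at each of the at most $2b$ gates under Rules 1 and 2 gives
\begin{equation}
\E\exp\Big(c_0q^2\sum_tK_t(\theta,\xi)^2\Big)\leq4^b .
\end{equation}
Sum over $\theta$ and $\xi$. By Eq.~\eqref{eq:net} and the count of labelings,
\begin{equation}
\E e^{c_0q^2Z}\leq\exp\big(Cq^2b\lambda\log(2\lambda)\big).
\end{equation}
Since $c_0q^2\geq1$, Jensen's inequality gives $\E e^{Z/\beta}\leq e^b$ for some $\beta=C\lambda\log(2\lambda)\geq1$. The inequality $1+z\leq6\beta e^{z/(6\beta)}$ for $z\geq0$ then gives
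\begin{equation}
\E(1+Z/b)^{6b}\leq(6\beta)^{6b}e^b .
\end{equation}
We also have $\E\Gamma^4\leq2^b$. Applying the Cauchy--Schwarz inequality to the square of Eq.~\eqref{eq:pointwise},
\begin{equation}
\Big(\E\sup_\theta\|\sigma^\omega\|_2^2\Big)^{1/2}\leq(C\tau\beta^{3/2})^b\leq(C_1\lambda^2\tau)^b .
\end{equation}
This proves Lemma~\ref{lem:path}. \qed

\section{Proofs of the theorems and corollaries}\label{app:theorems}

\subsection{Theorems~\ref{thm:main} and \ref{thm:noise}}

We treat both together, with $p=0$ for Theorem~\ref{thm:main}. We show that
\begin{equation}\label{eq:component}
\E\sup_\theta\|\rho^{[A]}\|_2^2\leq q^{-\eps\kappa_A/12}.
\end{equation}
If $\kappa_A=0$, this holds because $\|\rho^{[A]}\|_2\leq1$. So assume that every path has $b\geq1$.

Depolarizing noise multiplies $\sigma^\omega$ by $1-p$ for each active output of each gate. The total factor is at most $(1-p)^{v}$.

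To sum over paths, fix $0<a\leq1/5$ and generate a random path backwards in time. At each touched gate, choose each single input with probability $a$, and both inputs with probability $1-2a$. A given path has probability at least $a^b(1-2a)^v\geq a^be^{-4av}$. Hence
\begin{equation}\label{eq:kraft}
\sum_\omega a^{b(\omega)}e^{-4av(\omega)}\leq1 .
\end{equation}
Since $\lambda\leq(2/a)e^{a\lambda/2}$, we have $(v/b)^{2b}\leq(2/a)^{2b}e^{av}$. The triangle inequality, Lemma~\ref{lem:path} and Eq.~\eqref{eq:kraft} now give
\begin{equation}
\Big(\E\sup_\theta\|\rho^{[A]}\|_2^2\Big)^{1/2}
\leq\sum_\omega\Big(\frac{4C_1\tau}{a^2}\Big)^be^{(a-p)v}
\leq\max_\omega\Big(\frac{4C_1\tau}{a^3}\Big)^be^{(5a-p)v}.
\end{equation}

For Theorem~\ref{thm:main}, take $a=1/(5\Lambda_A)$, so that $e^{5av}\leq e^b$. For Theorem~\ref{thm:noise}, take $a=p/5$. In each case the hypothesis on $q$, with $C_\eps$ large enough, gives $4eC_1a^{-3}\leq q^{\eps/24}$. The maximum is then at most $q^{-\eps\kappa_A/24}$, which proves Eq.~\eqref{eq:component}.

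By Eq.~\eqref{eq:cs}, $G_\bx\leq q^{|\bx|-\eps\kappa_A/12}$. The inequality $g_\bx\leq G_\bx$ is immediate. Finally, in the setting of Theorem~\ref{thm:main}, Lemma~\ref{lem:geometry} gives
\begin{equation}
q^{-\eps\kappa_A/12}\leq\big(q^{2|\bx|}g_\bx\big)^{\eps/48}\leq q^{|\bx|}g_\bx^{\eps/48}.
\end{equation}
This completes both proofs. \qed

\subsection{Corollary~\ref{cor:landscape}}

By Lemma~\ref{lem:geometry}, every nonempty set $S$ of at most $k$ qudits has $\kappa_S\geq\kappa$ and $\Lambda_S\leq d(k+1)$. Theorem~\ref{thm:main} and the triangle inequality give Eq.~\eqref{eq:landscape}. As a function of one angle, $f$ has frequencies at most $2\|B\|$ in modulus, so Bernstein's inequality gives the claim about derivatives.

The terms in Eq.~\eqref{eq:components} are orthogonal, so
\begin{equation}
\tr\rho_A^2=\sum_{S\subseteq A}q^{-|A\setminus S|}\,\|\rho^{[S]}\|_2^2 .
\end{equation}
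The empty set contributes $q^{-|A|}$. Apply Eq.~\eqref{eq:component} to the other terms and use $\sum_{S\subseteq A}q^{-|A\setminus S|}=(1+1/q)^{|A|}\leq3$. This proves Eq.~\eqref{eq:purity}. \qed

\subsection{Corollary~\ref{cor:tree}}

Every touched gate has only one active output, so it is a boundary gate. Hence $\Lambda_A=1$. Every path touches a gate in each layer, so $\kappa_A\geq d$. Apply Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition~\ref{prop:gorges}}\label{app:gorges}

For (a)--(c) it is enough to show that each $L_tV_tR_t$ can be made to send some product state to a product state. The single-qudit gates can then keep the state a product throughout the circuit, and can choose its factors freely at the end.

(a) This is the dimension count of \cite{chen08}. The product states form a projective variety of dimension $2q-2$ in a projective space of dimension $q^2-1$. The variety meets its image under any unitary when $2(2q-2)\geq q^2-1$. This inequality holds for $q=2$ and $q=3$.

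(b) Number the two-qudit basis states $1,\dots,q^2$. For each $h=2,\dots,q^2$, let $L_t$ contain a phase rotation of $\ket h$, followed by a real rotation in the plane of $\ket1$ and $\ket h$. The generators have eigenvalues in $\{0,\pm1\}$. For any given vector, the first rotation can align the phases of coordinates $1$ and $h$, and the second can then set coordinate $h$ to zero. So $L_t$ can send any given state to a multiple of the product state $\ket1$.

(c) Let $F$ be the identity with probability $1/(q^2+1)$, the swap with probability $1/(q^2+1)$, and otherwise the permutation $\ket{x,y}\mapsto\ket{x+y,x-y}$ of $\mathbb Z_q^2$. Attach independent Haar-random single-qudit unitaries to its four wires. The resulting gate sends some product state to a product state, because $F$ permutes the computational basis.

We check that this ensemble is a 2-design. After averaging over the four single-qudit unitaries, its second-moment operator is determined by the numbers
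\begin{equation}
\E\tr\big[X\,F^{\ot2}X'(F^\dg)^{\ot2}\big],\qquad X,X'\in\{I,\mathsf S_1,\mathsf S_2,\mathsf S_1\mathsf S_2\}.
\end{equation}
If $X$ or $X'$ is $I$ or $\mathsf S_1\mathsf S_2$, the trace is the same for every unitary. Otherwise it is $q^4$ times the purity of the Choi state of $F$ on one input and one output. One of the identity and the swap gives $q^4$, and the other gives $q^2$. For the third gate, any input symbol together with any output symbol determines the remaining two. The marginal is therefore maximally mixed, and the trace is $q^2$. The average is
\begin{equation}
\frac{q^4+q^2+(q^2-1)q^2}{q^2+1}=\frac{2q^4}{q^2+1},
\end{equation}
which is the Haar value by Eq.~\eqref{eq:twirl}.

(d) Give $\mathrm{PU}(q^n)$ a bi-invariant Riemannian metric. Its Lie algebra is simple, so finitely many conjugates of a fixed nonzero traceless single-qudit generator span it. Two-qudit gates on a connected graph generate the group \cite{brylinski}. In a segment consisting of sufficiently many periods, we can therefore choose the entanglers so that the derivatives with respect to the single-qudit gates, taken at the identity, span the Lie algebra.

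By the implicit function theorem, there is an $s>0$ such that, for all entanglers near this choice, the unitaries realized by the segment contain a ball of radius $s$. This event has positive probability. Disjoint segments are independent, so almost surely it occurs for infinitely many of them. In a bi-invariant metric, the product of balls of radii $s$ and $s'$ is a ball of radius $s+s'$. The realized set therefore eventually contains a ball whose radius exceeds the diameter of the group. \qed

\end{document}
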